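# One Test per Pair Is Enough: Causal Discovery with an Optimal Number of Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of constraint-based causal discovery is measured in conditional independence tests (CITs). On a DAG with $m$ variables and maximum degree $\Delta$, the DF-PC algorithm of Kim and Lee performs $\binom m2$ CITs in the best case and $O(m^{\Delta+2})$ in the worst case. The best previous worst-case bound in these parameters is $O(m^2+m\Delta^2 2^\Delta)$. We present Pool-and-Peel, a deterministic algorithm that, given $\Delta$, recovers the Markov equivalence class with at most
$$\max\left\{\binom m2,\ (1+o(1))\,m\Delta 2^{\Delta-2}\right\}$$
oracle CITs as $m\to\infty$. This is optimal, including the leading constant, whenever $\Delta=o(m)$. In particular, the optimal worst-case number of CITs is *exactly* $\binom m2$ below a sharp threshold at $\Delta2^\Delta\approx2m$. If $\Delta$ is not given, the second term doubles and the first is unchanged.

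## 1 INTRODUCTION

Causal discovery seeks the directed acyclic graph (DAG) behind a joint distribution. Constraint-based methods do so by asking whether two variables are independent given some others. Every such test costs time and may fail, so it is natural to ask how few are needed.

The PC algorithm [Spirtes et al., 2000] performs $O(m^{\Delta+2})$ CITs on a graph with $m$ variables and maximum degree $\Delta$. Building on Kim et al. [2024], Kim and Lee [2026] introduced DF-PC, which skips a test when their deduction rules determine its outcome. Their Theorem 3 retains the worst-case bound $O(m^{\Delta+2})$ and shows that the best case, $\binom m2$ tests, is attained on special graphs such as a collider hub.

Stronger worst-case bounds are known. MARVEL [Mokhtarian et al., 2021, 2025] uses $O(m^2+m\Delta_{\rm in}^2 2^{\Delta_{\rm in}})$ CITs, where $\Delta_{\rm in}$ is the maximum in-degree. Over DAGs of maximum degree $\Delta$ this gives $O(m^2+m\Delta^22^\Delta)$, while the construction in the same work gives the lower bound $\Omega(m^2+m\Delta2^\Delta)$. Following Shiragur et al. [2024], Franquesa Monés et al. [2026] obtain $m^{O(s)}$ CITs, where $s$ is the size of the largest undirected clique of the essential graph. This helps greatly when $s$ is small, but $s$ can equal $\Delta+1$. In terms of $m$ and $\Delta$, these results leave a gap of a factor $\Delta$.

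We close this gap and determine the leading constant. For degrees up to about $\log_2m-\log_2\log_2m$, we determine the exact answer: the $\binom m2$ tests that DF-PC performs in its best case suffice for *every* DAG. Our algorithm, **Pool-and-Peel**, rests on the observation that the dense parts of a graph, which are expensive to resolve, also allow many non-adjacencies to be deduced from one test.

**Motivating example** Take a complete DAG on $A,B,C$ together with $m-3$ isolated variables. DF-PC performs $\binom m2$ marginal tests and three further tests inside the triangle. Now suppose that the triangle has already been noticed, and let $X$ be another variable. Test $X$ against $C$ given all other variables, and test $X$ against $A$ given all others except $B$. We will see that two independences imply that $X$ is adjacent to none of $A,B,C$. This saves $m-3$ tests, far more than the triangle costs. The difficulties are to notice such structures before their pairs have been tested, and to keep the exponential cost of large cliques within the savings.

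**Contributions** First, we show how to pass from the moral graph to the equivalence class with $(1+o(1))\Delta2^{\Delta-2}$ CITs per variable as $\Delta\to\infty$. Second, we show how to learn the moral graph while saving tests on every structure that needs further work. Finally, we combine the two to obtain the optimal worst-case number of CITs.

## 2 PRELIMINARIES

**Notations** Let $\mathcal G$ be a DAG on a set $\mathbf V$ of $m$ variables. Bold letters denote sets. A *sink* is a vertex without children. The *moral graph* $\mathcal M$ joins two vertices if they are adjacent in $\mathcal G$ or have a common child. We then write $X\sim Y$ and call them *neighbors*. Cliques and triangles always refer to the moral graph. If $\mathcal G$ has maximum degree at most $\Delta$, then $\mathcal M$ has maximum degree at most $\Delta^2$.

**Assumptions** As in Kim and Lee [2026], we assume causal sufficiency, a distribution that is Markov and faithful to $\mathcal G$, and an oracle tester. One CIT decides whether $X\perp\!\!\!\perp Y\mid\mathbf Z$ for two single variables $X,Y$ and a set $\mathbf Z$. There are $\tau(k)=\binom k2 2^{k-2}$ different CITs on $k$ variables.

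For $1\le\Delta<m$, let $Q(m,\Delta)$ be the least worst-case number of CITs of a deterministic algorithm that returns the Markov equivalence class of every DAG on $\mathbf V$ with maximum degree at most $\Delta$.

**Rules from the Moral Graph** The *probe* $\Pi(X,Y;\mathbf O)$ is the CIT of $X$ and $Y$ given $\mathbf V\setminus(\mathbf O\cup\{X,Y\})$. It is *positive* if it reports dependence. The following rules are derived from standard facts in Appendix A.

- **(R1)** If $\Pi(X,Y;\mathbf O)$ is positive, then $\mathcal M$ has a path from $X$ to $Y$ with interior in $\mathbf O$. The converse holds if $\mathbf O\setminus\{X,Y\}$ contains no sink.
- **(R2)** The neighbors of a sink are its parents, and they form a clique. No two sinks are neighbors.
- **(R3)** When sinks are deleted from $\mathcal G$, the marginal distribution is faithful to the remaining DAG. Its moral graph gains no edge, and it can lose an edge between remaining vertices only if they are parents of a common deleted sink.

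In particular, $\Pi(X,Y;\emptyset)$ decides whether $X\sim Y$ [Pellet and Elisseeff, 2008]. We call this testing the pair *directly*.

## 3 REVISITING RECURSIVE ELIMINATION

Mokhtarian et al. [2021] first learn the moral graph. They then repeatedly find a removable variable, delete it, and update the moral graph among its neighbors. We adopt this outline. We also use their lower-bound construction, stated here with its constant.

**Proposition 1** (after Theorem 16 in Mokhtarian et al. [2021])**.**
$$Q(m,\Delta)\ \ge\ \max\left\{\binom m2,\ \left\lfloor\frac m{\Delta+1}\right\rfloor(\Delta+1)\,\Delta2^{\Delta-2}\right\}.$$

The proofs of all numbered statements are in Appendix B.

### 3.1 CHARACTERIZING THE VARIABLES THAT CAN BE PEELED

**Definition 1.** A vertex $X$ is *peelable* if it is a sink of some DAG Markov equivalent to $\mathcal G$. Let $\mathbf N$ consist of $X$ and its neighbors. A set $\mathbf T\subseteq\mathbf N\setminus\{X\}$ is a *witness* for $X$ if there are distinct $A,B\in\mathbf N\setminus\mathbf T$ with
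$$A\perp\!\!\!\perp B\mid\mathbf N\setminus(\mathbf T\cup\{A,B\}).$$

**Proposition 2** (The smallest witness)**.** *A vertex $X$ is peelable if and only if it has no witness. If it has a witness, then one witness $\mathbf T^*$ is contained in all others. In every DAG equivalent to $\mathcal G$, each vertex of $\mathbf T^*$ is adjacent to all other vertices of $\mathbf N$ and is a child of every vertex of $\mathbf N\setminus\mathbf T^*$.*

### 3.2 THE TWO COMPLEXITY BOTTLENECKS

An exhaustive search for a witness can cost order $\Delta^22^\Delta$ CITs per variable, as does the removability check of MARVEL. Prop. 2 shows how to shorten it. A member of $\mathbf T^*$ uses $|\mathbf N|-1$ of its at most $\Delta$ edges inside $\mathbf N$. Hence a vertex with too many known edges elsewhere can be excluded from the search without a test.

The second bottleneck is that testing all pairs directly already costs $\binom m2$ CITs. To stay within this number, every later test must be paid for by a pair whose status was deduced.

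## 4 THE POOL-AND-PEEL ALGORITHM

We give the deduction rules, then the algorithm, and then its guarantees.

### 4.1 FROM PAIRS TO POOLS

By (R1), one probe can examine many pairs, provided that no sink is left out of it. We do not know the sinks, so we need rules that work wherever they lie.

Fix an integer $q\ge20$. A *grid* is a clique of $q^2$ vertices arranged in a square, and its *lines* are its $2q$ rows and columns. A *block* is a grid or a single vertex; in the latter case it is its own only line. Fix a representative of every line. Pooling by rows and columns is a classical device in group testing [Phatarfod and Sudbury, 1994]. Here it serves to avoid an unknown sink.

**Proposition 3** (Pooling rules)**.**

1. ***Vertex rule.*** *Let $A\sim B$ and $X\notin\{A,B\}$. If $\Pi(X,A;\{B\})$ is positive, then $X\sim A$ or $X\sim B$. If it is negative, then either $X$ is a neighbor of neither, or $B$ is a sink and $X$ is a neighbor of both.*
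2. ***Edge rule.*** *Two disjoint edges $AB$ and $A'B'$ of $\mathcal M$ are joined by an edge if and only if $\Pi(A,A';\mathbf O)$ is positive for one of the three nonempty sets $\mathbf O\subseteq\{B,B'\}$.*
3. ***Grid rule.*** *Two disjoint blocks are joined by an edge if and only if $\Pi(X,X';\mathbf L\cup\mathbf L')$ is positive for some line $\mathbf L$ of the first and some line $\mathbf L'$ of the second, where $X,X'$ are their representatives.*

### 4.2 THE ALGORITHM

Pool-and-Peel first runs POOL (Alg. 1), which returns a set $\mathbf S$ of sinks, their parents, and the moral graph of $\mathcal G-\mathbf S$. It then runs PEEL (Alg. 3) on $\mathbf V\setminus\mathbf S$ with degree bound $d=\Delta$. Finally it adds the sinks in $\mathbf S$ back and returns the equivalence class of the resulting DAG.

---

**Algorithm 1** POOL

1. Split $\mathbf V$ into $q$ groups of sizes $\lfloor m/q\rfloor$ or $\lceil m/q\rceil$, and directly test all pairs inside each group. In each group choose a maximal family of disjoint grids. Let $\mathbf R$ be the union of the grids, and set $\mathbf S\leftarrow\emptyset$.
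2. Take as blocks the grids and the single vertices outside $\mathbf R$. Apply the grid rule to every two blocks that lie in different groups and are not both single vertices. If it reports an edge, directly test all pairs between them.
3. If $|\mathbf R|\ge m/2$, go to Step 7. Otherwise split $\mathbf V\setminus\mathbf R$ into two *sides* $\mathbf V_1,\mathbf V_2$, each of size at least $m/5$, so that no group meets both. Directly test the unsettled pairs inside each side.
4. The *units* of $\mathbf V_i$ are the two-vertex components $AB$ of $\mathcal M[\mathbf V_i]$, together with a maximal family of disjoint three-vertex paths $ABC$ in $\mathcal M[\mathbf V_i]$. The paths need not be induced. Number the sides so that $\mathbf V_1$ has no more units than $\mathbf V_2$.
5. If $\mathbf V_1$ has more than $m/30$ units, apply the edge rule to the edges $AB$ of every two units on opposite sides. If it reports an edge, directly test the four pairs.
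6. Otherwise SCAN every unit of $\mathbf V_1$ against $\mathbf V_2$. Then SCAN every unit of $\mathbf V_2$ against the set of vertices of $\mathbf V_1$ that lie in no unit.
7. Directly test all pairs that are still unsettled. Now $\mathcal M$ is known.
8. Remove $\mathbf S$. For each unit $AB$ with $B\in\mathbf S$, delete the edges between $A$ and the other neighbors of $B$. Retest each pair of these other neighbors given the rest of $\mathbf V\setminus\mathbf S$, and delete its edge if the pair is independent.

---

**Algorithm 2** SCAN a unit $AB$ or $ABC$ against a set $\mathbf U$

1. If the unit is a path $ABC$, directly test $C$ against every vertex of $\mathbf U$.
2. For each $X\in\mathbf U$ perform $\Pi(X,A;\{B\})$, and call $X$ positive or negative accordingly. For each positive $X$, directly test $X,B$. If $X\sim B$, directly test $X,A$ as well; otherwise deduce $X\sim A$.
3. If $B$ now has a known neighbor $C\ne A$, call the unit *rich* and fix such a $C$. For a path, take its third vertex. The *suspects* are the negative $X$ with $X\sim C$. If there is no such $C$, call the unit *poor*, and let all negative vertices be suspects.
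4. For each suspect $X$, directly test $X,B$. If $X\sim B$, deduce $X\sim A$ and, if the unit is poor, add $B$ to $\mathbf S$. Deduce that every other negative vertex is a neighbor of neither $A$ nor $B$.

---

PEEL keeps a set $\mathcal H$ of recorded arcs. Write $\mathrm{adj}_{\mathcal H}(Y)$ for the vertices joined to $Y$ by a recorded arc, including vertices that have been deleted. When $X$ and its set $\mathbf N$ are examined, a vertex $Y\in\mathbf N\setminus\{X\}$ is *eligible* if
$$|\mathbf N\cup\mathrm{adj}_{\mathcal H}(Y)|\le d+1 .$$
A set $\mathbf T$ is *admissible* if all its vertices are eligible and $\mathcal H$ has no arc from $\mathbf T$ to $\mathbf N\setminus\mathbf T$.

---

**Algorithm 3** PEEL

**Input:** a set $\mathbf W$, its moral graph, and a degree bound $d$. Initially $\mathcal H$ is empty. While $\mathbf W\ne\emptyset$:

1. Choose $X\in\mathbf W$ such that its current set $\mathbf N$ is a clique of size at most $d+1$ and $(X,\mathbf N)$ has not been rejected. Run CHECK$(X,\mathbf N)$.
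2. If it accepts, output the arcs from $\mathbf N\setminus\{X\}$ to $X$, record them in $\mathcal H$, and delete $X$. Retest each pair in $\mathbf N\setminus\{X\}$ given the rest of $\mathbf W$, and delete its edge if the pair is independent.

---

**Algorithm 4** CHECK$(X,\mathbf N)$

1. If $|\mathbf N|\le2$, accept.
2. Examine all $\mathbf T\subseteq\mathbf N\setminus\{X\}$ with $\min\{|\mathbf T|,|\mathbf N\setminus\mathbf T|\}\le d/4$. If one is a witness, reject.
3. Examine the remaining admissible sets in order of increasing size. At the first witness $\mathbf T$, record all arcs from $\mathbf N\setminus\mathbf T$ to $\mathbf T$ in $\mathcal H$, and reject.
4. Accept.

---

**Algorithm Walkthrough.** Step 1 of POOL tests only about a $1/q$ fraction of the pairs, yet its grids cover all but $q^3$ vertices of any clique. Step 2 then saves nearly $m/2$ tests per grid vertex. Steps 3–6 deal with small cliques: every triangle outside the grids has an edge inside a side, so that edge is seen before the pairs between the sides are tested. A rich unit saves order $m$ tests. A poor unit saves nothing, but any triangle containing it reveals a sink at no extra cost.

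In PEEL, only Step 3 of CHECK can be expensive. Whether it ends in acceptance or rejection, it leads to recorded arcs that shorten later searches.

### 4.3 ILLUSTRATIVE EXAMPLE

Let $\mathcal G$ have $\Delta$ sources, each pointing to the same $\Delta$ sinks. Every sink has $|\mathbf N|=\Delta+1$, so checking all sinks exhaustively costs order $\Delta^32^\Delta$ CITs. PEEL searches exhaustively for the first sink only. Once that sink is deleted, every source has a recorded arc leaving the set $\mathbf N$ of any other sink. No source is eligible, and Step 3 is empty for all remaining sinks.

In a complete DAG on $\Delta+1$ vertices, by contrast, all vertices stay eligible. Here $\mathbf N$ shrinks by one at each deletion. The checks cost at most $\tau(\Delta+1)-\tau(\Delta)$, then $\tau(\Delta)-\tau(\Delta-1)$, and so on, for a total of at most $\tau(\Delta+1)$. The proof of Thm. 2 shows that this is asymptotically the largest possible cost per vertex.

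### 4.4 THEORETICAL GUARANTEES

We bound the two phases (Thm. 1, Thm. 2) and then their sum (Thm. 3). Throughout, $\mathcal G$ has maximum degree at most $\Delta$, where $\Delta\ge1$. We write $n=|\mathbf R|$, and $t$ for the number of vertices that lie in a triangle of the moral graph passed to PEEL.

**Theorem 1** (Soundness and cost of POOL)**.** *Let $m\ge q$. POOL returns a set $\mathbf S$ of sinks of $\mathcal G$, their parents, and the moral graph of $\mathcal G-\mathbf S$. Every clique has at most $q^3$ vertices outside $\mathbf R$. POOL performs at most $3\binom m2$ CITs. Moreover, there is a number $\sigma\ge0$ such that $t\le9\Delta^4(n+\sigma)$ and the number of CITs is at most*
$$\binom m2-\Big(1-\frac3q\Big)\frac{nm}2-\frac{\sigma m}{900}+3q^4\Delta^6(n+\sigma).$$

**Theorem 2** (Soundness and cost of PEEL)**.** *If $d\ge1$ and $\mathcal G-\mathbf S$ has maximum degree at most $d$, then PEEL outputs a DAG equivalent to $\mathcal G-\mathbf S$. It performs at most*
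$$b(d)=\Big(1+\frac1q\Big)d2^{d-2}\,n+c_d\,t$$
*CITs, where $c_d=d^32^d$ for $d<q^6$ and $c_d=2d^32^{d-\sqrt d}$ for $d\ge q^6$.*

When $\Delta$ is not given, the algorithm runs PEEL afresh for $d=1,2,\dots$. It abandons a run that has no vertex to choose or would exceed $b(d)$ tests. It stops at the first completed run whose output has maximum degree at most $d$.

**Theorem 3** (Bounds on the number of CITs required by Pool-and-Peel)**.** *Let $\varepsilon>0$ and $q=\max\{20,\lceil14/\varepsilon\rceil\}$. There is $m_0(\varepsilon)$ such that, for all $m\ge m_0(\varepsilon)$ and all $\Delta\ge1$, Pool-and-Peel returns the equivalence class of every DAG with maximum degree at most $\Delta$. Its number of CITs is at most:*

1. ***Degree bound given:*** $\ \max\left\{\binom m2,\ (1+\varepsilon)\,m\Delta2^{\Delta-2}\right\}$;
2. ***Degree bound not given:*** $\ \max\left\{\binom m2,\ (2+\varepsilon)\,m\Delta2^{\Delta-2}\right\}$.

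**Corollary 1** (The optimal number of CITs)**.** *Fix $0<\varepsilon<1$, and let $m$ be sufficiently large.*

1. *If $\Delta2^\Delta\le(2-\varepsilon)m$, then $Q(m,\Delta)=\binom m2$.*
2. *If $\Delta2^\Delta\ge(2+\varepsilon)m$, then $Q(m,\Delta)>\binom m2$.*

*Furthermore, $Q(m,\Delta)=\Theta(m^2+m\Delta2^\Delta)$ for all $1\le\Delta<m$. For $\Delta=o(m)$,*
$$Q(m,\Delta)=(1+o(1))\max\left\{\binom m2,\ m\Delta2^{\Delta-2}\right\}.$$

**Remark 1.** These results count oracle tests. Like the direct tests commonly used to initialize MARVEL, our probes condition on up to $m-2$ variables, whereas DF-PC keeps its conditioning sets small. We claim no finite-sample advantage. The value of $m_0(\varepsilon)$ given by the proof is very large.

## 5 CONCLUSION

We determined the worst-case number of CITs needed to learn a DAG of bounded maximum degree: exactly below the threshold $\Delta2^\Delta\approx2m$, and up to a factor $1+o(1)$ for all $\Delta=o(m)$. It remains open whether the factor 2 for an unknown degree can be removed.

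## A RULES FROM D-SEPARATION AND FAITHFULNESS

We use the following standard facts.

- **(F1)** $X\perp\!\!\!\perp Y\mid\mathbf Z$ if and only if $\mathbf Z$ separates $X$ from $Y$ in the moral graph of the sub-DAG induced by $\{X,Y\}\cup\mathbf Z$ and their ancestors [Lauritzen et al., 1990]. In particular, $X$ and $Y$ are dependent given $\mathbf Z$ if they are adjacent, have a common child in $\mathbf Z$, or have a common parent outside $\mathbf Z$.
- **(F2)** If $\mathbf Z$ contains the parents of $X$, and $\mathbf Z\cup\{Y\}$ contains no descendant of $X$, then $X\perp\!\!\!\perp Y\mid\mathbf Z$. This is the local Markov property.
- **(F3)** Two DAGs are equivalent if and only if they have the same skeleton and unshielded colliders [Verma and Pearl, 1990]. Hence adding a new sink with the same parents to two equivalent DAGs gives equivalent DAGs.
- **(F4)** Reversing an arc $X\to Y$ with $\mathrm{pa}(Y)=\mathrm{pa}(X)\cup\{X\}$ gives an equivalent DAG [Chickering, 1995].
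- **(F5)** Every DAG has a faithful distribution [Meek, 1995].

For a probe, the moral graph in (F1) is a subgraph of $\mathcal M$. It equals $\mathcal M$ if every sink lies in $\{X,Y\}\cup\mathbf Z$. This proves (R1). Rule (R2) follows from the definition of $\mathcal M$. Rule (R3) follows from that definition and (F1), since a sink is an ancestor of no other vertex.

## B OMITTED PROOFS

### B.1 PROOF OF PROPOSITION 1

By (F5), all DAGs below are possible inputs. The empty DAG and the DAG with the single arc $X\to Y$ differ only on tests of the pair $X,Y$. Hence all $\binom m2$ pairs must be tested on the empty DAG.

Next take $\lfloor m/(\Delta+1)\rfloor$ disjoint complete DAGs on $\Delta+1$ vertices each, and leave the other vertices isolated. Choose one complete component $\mathbf K$, a pair $A,B\in\mathbf K$, and a set $\mathbf P\subseteq\mathbf K\setminus\{A,B\}$. Reorient $\mathbf K$ by an order that begins with $\mathbf P,A,B$, and delete $A\to B$. The new DAG has a different skeleton and maximum degree at most $\Delta$.

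Every other pair is adjacent in both DAGs or disconnected in both. For $A,B$, the vertices of $\mathbf P$ are common parents and the remaining vertices of $\mathbf K$ are common children. So only tests of $A,B$ given a set $\mathbf Z$ with $\mathbf Z\cap\mathbf K=\mathbf P$ can distinguish the two DAGs. Each choice therefore needs its own test, and each component offers $\tau(\Delta+1)=(\Delta+1)\Delta2^{\Delta-2}$ choices. ∎

### B.2 PROOF OF PROPOSITION 2

Equivalent DAGs have the same moral graph and the same witnesses. If $X$ is a sink of one of them, then $\mathbf N\setminus\{X\}$ is its parent set. Every pair in Definition 1 is then adjacent or has the common child $X$ in the conditioning set. Thus there is no witness.

Suppose that $X$ is not peelable, and fix a topological order of $\mathcal G$. Let $\mathbf T^*$ be the longest final segment of $\mathbf N$ that avoids $X$ and in which every vertex has all earlier vertices of $\mathbf N$ as parents. It may be empty. Put $\mathbf N'=\mathbf N\setminus\mathbf T^*$, and let $B$ be the last vertex of $\mathbf N'$. Note that $X$ and its children have all their parents in $\mathbf N$. We show that $\mathbf T^*$ is a witness.

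*Case 1: $B$ is a child of $X$.* By maximality of $\mathbf T^*$, some earlier $A\in\mathbf N'$ is not a parent of $B$. Then $A\perp\!\!\!\perp B\mid\mathbf N'\setminus\{A,B\}$ by (F2).

*Case 2: $B\ne X$ is not a child of $X$.* Consider the sub-DAG on all vertices up to $B$ in the order. It is closed under ancestors, and $B$ is a sink of it. In its moral graph, $B$ is therefore not a neighbor of $X$, and all neighbors of $X$ lie in $\mathbf N'\setminus\{X,B\}$. By (F1), $X\perp\!\!\!\perp B\mid\mathbf N'\setminus\{X,B\}$.

*Case 3: $B=X$.* If some $A\in\mathbf N'\setminus\{X\}$ is not a parent of $X$, then (F2) gives $A\perp\!\!\!\perp X\mid\mathbf N'\setminus\{A,X\}$. Otherwise $\mathbf N'=\mathrm{pa}(X)\cup\{X\}$. The children of $X$ are then exactly the vertices $Y_1,\dots,Y_k$ of $\mathbf T^*$, listed in order, and $\mathrm{pa}(Y_i)=\mathbf N'\cup\{Y_1,\dots,Y_{i-1}\}$. By (F4) we can reverse $X\to Y_1,\dots,X\to Y_k$ in turn. This makes $X$ a sink, a contradiction.

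By construction, $\mathbf T^*$ has the stated adjacency properties in $\mathcal G$. Let $\mathbf T$ be any witness, with pair $A,B$. These two vertices are non-adjacent, so they lie outside $\mathbf T^*$. Every vertex of $\mathbf T^*$ is then a common child of theirs and cannot be in the conditioning set. Hence $\mathbf T^*\subseteq\mathbf T$.

Thus $\mathbf T^*$ is the smallest witness, which depends only on the distribution. The same argument applied to any equivalent DAG produces the same set. ∎

### B.3 PROOF OF PROPOSITION 3

In all three rules, a positive probe yields the claimed edge by (R1). We prove the remaining assertions.

(1) Let the probe be negative. If $B$ is not a sink, (R1) shows that $X$ is a neighbor of neither $A$ nor $B$. Let $B$ be a sink. If $X\sim B$, then $X\sim A$ by (R2). If $X\not\sim B$, an edge $XA$ would survive the deletion of $B$ by (R3), and the probe would be positive.

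(2) Take an edge between $\{A,B\}$ and $\{A',B'\}$. If it ends at $B$ and $B$ is a sink, (R2) lets us replace this end by $A$. Do the same for $B'$. If at least one of $B,B'$ is not a sink, let $\mathbf O$ be the set of non-sinks among them. The probe with this $\mathbf O$ is positive by (R1).

If both are sinks, then $A\sim A'$, so $A$ and $A'$ are adjacent in $\mathcal G$ or have a common child. Such a child is conditioned on in at least one of $\Pi(A,A';\{B\})$ and $\Pi(A,A';\{B'\})$. In either case one of these probes is positive.

(3) Take an edge $YY'$ between the blocks. By (R2), a grid contains at most one sink. If $Y$ is a sink in a grid, then $Y'$ is a neighbor of the whole grid, and we replace $Y$ by another of its vertices. Do the same for $Y'$.

The row and the column through a non-sink meet only in that vertex, so one of them contains no sink. We thus obtain lines $\mathbf L\ni Y$ and $\mathbf L'\ni Y'$ such that $(\mathbf L\cup\mathbf L')\setminus\{X,X'\}$ contains no sink. The sequence $X,Y,Y',X'$, with repetitions omitted, is a path of $\mathcal M$. The probe is positive by (R1). ∎

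### B.4 PROOF OF THEOREM 1

**Lemma 1** (Soundness and cost of SCAN)**.** *Every call of SCAN in POOL has $|\mathbf U|\ge m/10$ and correctly settles the pairs in $\{A,B\}\times\mathbf U$. Steps 2–4 of SCAN perform at most $|\mathbf U|+5\Delta^2$ CITs for a rich unit and $2|\mathbf U|$ for a poor unit. For a poor unit, either $A$ is the only neighbor of $B$, or $B$ is a sink that is added to $\mathbf S$ and whose other neighbors are negative vertices of $\mathbf U$.*

*Proof.* In Step 6 of POOL, the units of $\mathbf V_1$ cover at most $m/10$ vertices. This gives $|\mathbf U|\ge m/10$.

We argue by induction over the calls. When a call begins, all pairs between $B$ and vertices outside $\mathbf U$ are settled. In Step 3, the pairs between $C$ and $\mathbf U$ are also settled. For a path this is done in Step 1. For a two-vertex component, $C$ lies in $\mathbf R$ or on the side containing $\mathbf U$, so POOL settled these pairs in its Steps 1–3.

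The vertex rule justifies the deduction for positive vertices. If a negative $X$ is a neighbor of $A$ or $B$, the same rule shows that it is a neighbor of both and that $B$ is a sink. In a rich unit $C$ is not a negative vertex, so $X\ne C$, and (R2) gives $X\sim C$. Thus every such $X$ is a suspect, and Step 4 is correct. The last assertion of the lemma follows as well.

There are at most $2\Delta^2$ positive vertices, each with at most two direct tests. A rich unit has at most $\Delta^2$ suspects. In a poor unit no positive vertex is a neighbor of $B$, so each vertex of $\mathbf U$ costs one probe and one direct test. ∎

**Soundness.** The split in Step 3 exists: there are more than $m/2$ vertices outside $\mathbf R$, and each group has at most $m/q+1\le m/10$ vertices. Adding groups to one side until it first reaches size $m/5$ leaves more than $m/5$ vertices for the other.

By Prop. 3 and Lemma 1, Step 7 ends with the true moral graph, and $\mathbf S$ consists of sinks. Their parents are their neighbors. If $AB$ is a unit with $B\in\mathbf S$ and $X\ne A$ is a neighbor of $B$, the negative probe $\Pi(X,A;\{B\})$ shows that the edge $XA$ disappears when $B$ is deleted. All other edges that could disappear under (R3) are retested. So Step 8 is correct.

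By maximality of the grids, a clique has fewer than $q^2$ vertices outside $\mathbf R$ in each of the $q$ groups. The pooling rules never use more probes than the number of pairs they concern. Each pair is tested directly at most once and retested at most once. This gives the bound $3\binom m2$.

**Savings from the grids.** We measure savings against one test per pair. Step 2 settles $p\ge n(m-m/q-1)/2$ pairs with at most $2p/q$ probes. At most $\Delta^2n$ of its block pairs are joined by an edge, and each of these causes at most $q^4$ direct tests. The saving is therefore at least
$$\Big(1-\frac2q\Big)p-q^4\Delta^2n\ \ge\ \Big(1-\frac3q\Big)\frac{nm}2-2q^4\Delta^2n. \tag{1}$$
We now consider the three branches of POOL.

**Case 1: $n\ge m/2$.** Take $\sigma=0$. Then $t\le m\le2n$, and (1) gives the claim.

**Case 2: Step 5 is used.** Take $\sigma=m$, so that $t\le\sigma$. Each pair of units uses three probes for four pairs. Since $\mathcal M$ has at most $m\Delta^2/2$ edges, Step 5 makes at most $2m\Delta^2$ direct tests. It thus saves at least $\sigma m/900-2\Delta^2\sigma$, and adding (1) gives the claim.

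**Case 3: Step 6 is used.** Let $\sigma$ be the number of rich units. By Lemma 1, Step 6 saves at least $\sigma(m/10-5\Delta^2)$ tests.

Call a vertex *paying* if it lies in a grid or a rich unit. Call it *near* if it is within distance two of a paying vertex in $\mathcal M$. There are at most
$$(1+\Delta^2+\Delta^4)(n+3\sigma)\le9\Delta^4(n+\sigma)$$
near vertices.

We claim that *every edge inside a side is a poor unit or has an end within distance one of a paying vertex*. If the edge is a whole component of its side, it is a unit and the claim is clear. Otherwise it extends to a three-vertex path inside the side. By maximality, this path meets a path unit, and all path units are rich. This proves the claim.

Consider a triangle that avoids $\mathbf S$. It contains a grid vertex or an edge inside a side. Such an edge is not a poor unit $AB$, since $B$ would have a second neighbor and would belong to $\mathbf S$. Hence all three vertices are near, and $t\le9\Delta^4(n+\sigma)$.

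Finally, consider a pair retested in Step 8 because of $B\in\mathbf S$. It is an edge inside the set $\mathbf U$ against which the unit of $B$ was scanned. If this edge is itself a unit, then $\mathbf U=\mathbf V_2$. That unit was scanned later, when $B$ was a known neighbor of both its ends, so it is rich. By the claim, both ends of every retested pair are near. There are therefore at most $9\Delta^6(n+\sigma)$ retests. Combining this with (1) and the saving of Step 6 proves the bound, since $2q^4+14\le3q^4$. ∎

### B.5 PROOF OF THEOREM 2

**Soundness.** Call a DAG on the current set $\mathbf W$ *valid* if the marginal distribution on $\mathbf W$ is Markov and faithful to it. We maintain two invariants.

1. A valid DAG exists. Its skeleton is that of $\mathcal G$ restricted to $\mathbf W$, and its moral graph is the graph held by PEEL.
2. Every arc of $\mathcal H$ joins vertices adjacent in $\mathcal G$. If both ends lie in $\mathbf W$, the arc belongs to every valid DAG.

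Both hold initially. Assume that they hold at a call CHECK$(X,\mathbf N)$, and apply Prop. 2 to a valid DAG.

If $|\mathbf N|\le2$, there is no witness, because a sole neighbor of $X$ must be adjacent to $X$ in the DAG. In general, suppose that a witness exists. Then $\mathbf T^*$ is admissible. Indeed, for $Y\in\mathbf T^*$, every other vertex of $\mathbf N\cup\mathrm{adj}_{\mathcal H}(Y)$ is adjacent to $Y$ in $\mathcal G-\mathbf S$, and no valid DAG has an arc from $\mathbf T^*$ to $\mathbf N\setminus\mathbf T^*$. So either Step 2 rejects, or Step 3 stops at exactly $\mathbf T^*$. In the latter case the new arcs satisfy the second invariant by Prop. 2. Thus CHECK accepts exactly the peelable vertices.

If $X$ is accepted, choose a valid DAG in which it is a sink. Its parents are $\mathbf N\setminus\{X\}$, and (R3) shows that the deletion and the retests restore the first invariant. By (F3), every valid DAG on $\mathbf W\setminus\{X\}$ extends to a valid DAG on $\mathbf W$ by adding this sink. Hence the second invariant also persists.

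A sink of a valid DAG can always be chosen in Step 1 of PEEL. Its set $\mathbf N$ is a clique of size at most $d+1$, and $(X,\mathbf N)$ has not been rejected, because an earlier witness would still be a witness. So PEEL terminates with $\mathbf W=\emptyset$. Applying (F3) in reverse order of deletion shows that the output is equivalent to $\mathcal G-\mathbf S$.

**Cost for $d<q^6$.** Only calls with $|\mathbf N|\ge3$ cause tests, and in these $X$ lies in a triangle of the input graph. The set $\mathbf N$ of a vertex can only shrink, so there are at most $dt$ such calls. Each costs at most $\tau(d+1)+d^2\le d^22^d$ tests, including the retests. This proves the bound for $d<q^6$.

**Cost for $d\ge q^6$.** Put $\ell=\sqrt d$. Then $\ell\ge q^3$ and $d/4\ge2\ell+2$. Examining one set $\mathbf T$ takes at most $d^2$ tests. The number of sets in Step 2 of CHECK is at most
$$2\sum_{i\le d/4}\binom{d+1}i\le2\cdot3^{d/4}(4/3)^{d+1}\le4\cdot1.76^d\le2^{d-\ell}-1.$$
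A call is *heavy* if it reaches Step 3 and has more than $2^{d-\ell}$ admissible sets. All tests outside Step 3 of heavy calls, including the retests, number at most $dt\cdot2d^22^{d-\ell}=c_dt$.

A heavy call has more than $d-\ell$ eligible vertices. Consequently,

- fewer than $\ell+1$ vertices of $\mathbf N$ are not eligible, counting $X$; and
- every eligible $Y$ satisfies $|\mathrm{adj}_{\mathcal H}(Y)\setminus\mathbf N|\le d+1-|\mathbf N|<\ell$.

**Claim 1.** *If a call with set $\mathbf N_0$ rejects in Step 3, then no vertex of $\mathbf N_0$ is eligible in a later heavy call.*

The rejection splits $\mathbf N_0$ into parts $\mathbf P_0$ and $\mathbf T_0$, each larger than $d/4$, and records all arcs from $\mathbf P_0$ to $\mathbf T_0$. Suppose that a vertex of one part is eligible in a later heavy call with set $\mathbf N$. By the second point above, the other part has more than $d/4-\ell\ge\ell+2$ vertices in $\mathbf N$. By the first point, one of them is eligible. Repeating the argument shows that both parts have more than $d/4-\ell$ vertices in $\mathbf N$.

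Because of the recorded arcs, an admissible set either misses $\mathbf P_0\cap\mathbf N$ or contains $\mathbf T_0\cap\mathbf N$. The number of admissible sets is therefore at most
$$2\cdot2^{d+1-(d/4-\ell)}\le2^{d-\ell}.$$
This contradicts heaviness and proves Claim 1.

**Claim 2.** *The heavy calls in which a fixed vertex $Y$ is eligible perform at most $\tau(d+1)$ tests in total.*

By Claim 1, all these calls except possibly the last one accept. Each acceptance deletes a vertex that remains in $\mathrm{adj}_{\mathcal H}(Y)$ from then on. Eligibility in the $(i+1)$-th call therefore forces $|\mathbf N|\le d+1-i$.

Every test of a call uses only variables of $\mathbf N$ and involves $X$, either in the tested pair or in the conditioning set. There are $\tau(|\mathbf N|)-\tau(|\mathbf N|-1)$ such tests, a number that increases with $|\mathbf N|$. The $(i+1)$-th call thus costs at most $\tau(d+1-i)-\tau(d-i)$. These bounds telescope, which proves Claim 2.

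In a heavy call, $\mathbf N$ is a clique, so at most $q^3\le\ell$ of its vertices lie outside $\mathbf R$. Hence more than $d-2\ell$ eligible vertices lie in $\mathbf R$. Summing Claim 2 over $Y\in\mathbf R$ bounds the cost of all heavy calls by
$$\frac{n\,\tau(d+1)}{d-2\ell}=\frac{d+1}{d-2\sqrt d}\,d2^{d-2}n\le\Big(1+\frac1q\Big)d2^{d-2}n .$$
Adding $c_dt$ completes the proof. ∎

### B.6 PROOF OF THEOREM 3

**Soundness.** When $\Delta$ is given, correctness follows from Thms. 1 and 2 and (F3).

Suppose that $\Delta$ is not given. For any $d$, PEEL deletes an edge between two remaining vertices only after observing an independence. Vertices adjacent in $\mathcal G$ are never independent, so the output of a completed run contains the skeleton of $\mathcal G-\mathbf S$. If that output has maximum degree at most $d$, then so has $\mathcal G-\mathbf S$, and the run is correct by Thm. 2. The same theorem shows that the search stops no later than $d=\Delta$.

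**Cost.** Put $w=\Delta2^{\Delta-2}$. Let $\theta=1$ if $\Delta$ is given and $\theta=2$ otherwise. Since $\sum_{d\le\Delta}d2^{d-2}\le2w$, all runs of PEEL together cost at most
$$\theta\Big(1+\frac1q\Big)wn+t\sum_{d\le\Delta}c_d. \tag{2}$$
Define
$$f(\Delta)=3q^4\Delta^6+9\Delta^4\sum_{d\le\Delta}c_d .$$
For fixed $q$ we have $f(\Delta)=O\big(\Delta^6+\Delta^82^{\Delta-\sqrt\Delta}\big)$. Hence $f(\Delta)/w\to0$ as $\Delta\to\infty$.

*Case 1: $w\ge qm$.* For large $m$, this forces $\Delta$ to be large enough that $f(\Delta)\le w/q$. By Thm. 1, (2) and $n,t\le m$, the total is at most
$$\frac32m^2+\theta\Big(1+\frac1q\Big)mw+mf(\Delta)\le\Big(\theta+\frac5q\Big)mw .$$

*Case 2: $w<qm$.* For every $\eta>0$ we have $f(\Delta)\le\eta w+O_{\eta,q}(1)\le\eta qm+O_{\eta,q}(1)$. Thus $f(\Delta)\le\min\{m/900,\ m/(2q)\}$ once $m$ exceeds a bound that depends only on $q$.

Add (2) to the refined bound of Thm. 1, using $t\le9\Delta^4(n+\sigma)$. The total is at most
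$$\binom m2+n\Big[\theta\Big(1+\frac1q\Big)w-\Big(1-\frac3q\Big)\frac m2+f(\Delta)\Big]+\sigma\Big[f(\Delta)-\frac m{900}\Big],$$
and hence at most
$$\binom m2+n\Big[\theta\Big(1+\frac1q\Big)w-\Big(1-\frac4q\Big)\frac m2\Big].$$
If the last bracket is not positive, the total is at most $\binom m2$. If it is positive, then $m<6w$, because $q\ge20$ and $\theta\le2$. Using $n\le m$, the total is then at most
$$\frac{2m^2}q+\theta\Big(1+\frac1q\Big)mw\le\Big(\theta+\frac{14}q\Big)mw\le(\theta+\varepsilon)mw .$$
This proves both bounds. ∎

### B.7 PROOF OF COROLLARY 1

For (1), apply Thm. 3 with $\varepsilon/4$. Its second term is at most
$$(1+\varepsilon/4)(2-\varepsilon)\frac{m^2}4\le(1-\varepsilon/4)\frac{m^2}2\le\binom m2$$
for large $m$. Prop. 1 gives the matching lower bound.

For (2), if $\Delta\le\sqrt m$, then Prop. 1 gives $Q(m,\Delta)\ge(m-\sqrt m)(2+\varepsilon)m/4$. If $\Delta>\sqrt m$, it gives $Q(m,\Delta)\ge2^{\sqrt m-1}$. Both exceed $\binom m2$ for large $m$.

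The remaining statements follow from Thm. 3 and Prop. 1, since $\lfloor m/(\Delta+1)\rfloor(\Delta+1)\ge\max\{m/2,\ m-\Delta\}$. The finitely many cases with $m<m_0(1)$ affect only the constant in the $\Theta$-bound. ∎
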